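# An Odd Converse for Shapley Values: Robust Variance Reduction from Independent Pairs Implies Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are commonly estimated from random coalitions, each paired with its complement. Pairing removes the even component of the value function, and OddSHAP reduces the remaining error by fitting the odd component. Yet almost all of the odd component has no effect on the Shapley values either. Can it also be removed without being fitted? For bounded games and independently sampled pairs, we prove that it cannot, if the gain is to survive small changes to the game.

Treating the even component as known, we give a polynomial-time reduction that turns any estimator, including a biased or nonlinear one, into a learner of the odd component. With $d$ players and budget $m$, the learner uses $O(m\log m)$ evaluations. On every game, its error is at most $1+\varepsilon$ times the estimator's risk near that game, plus an additive term. Under uniform-size sampling, that term falls below the Monte Carlo rate on middle-sized coalitions once $m\gg d$, and on all coalitions once $m\gg d^2$.

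For this sampling scheme and $d\ll m\le 2^{d/2}$, competing with the best $s\le 2^{o(d)}$ odd interactions therefore requires $m=\Omega(sd)$, and competing with all third-order interactions requires $m=\Omega(d^3)$. If noisy parity is hard, then at budgets $d^2,d^3,\dots$ no polynomial-time estimator robustly beats plain Monte Carlo by a constant factor, even on games with one odd interaction.

## 1 Introduction

Attributing a prediction to features or training points often takes thousands of model evaluations. Recent estimators have lowered this cost considerably, which raises the question of how much more the same evaluations can yield.

Consider a value function, or game, $f:2^{[d]}\to\mathbb R$ on $d$ players. The Shapley value of player $i$ is

$$\phi_i(f)=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big[f(S\cup\{i\})-f(S)\big].$$

An estimator $A$ reads $f$ on about $m$ coalitions. Its error is $\mathrm{MSE}_A(f)=\mathbb E\|A-\phi(f)\|_2^2$.

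### 1.1 Odd Surrogates

Write $f=f_{\rm odd}+f_{\rm even}$, where $f_{\rm odd}(S)=\frac12(f(S)-f(S^c))$. Fumagalli et al. (2026a) use the identity $\phi(f)=\phi(f_{\rm odd})$ to explain paired sampling (Covert & Lee, 2021): evaluating $S$ together with $S^c$ cancels the even component at no modeling cost. Their estimator, OddSHAP, then fits the odd component with about $m/\eta$ Fourier functions $\chi_T(S)=(-1)^{|S\cap T|}$. A tree model selects these functions, and the sample-to-variable ratio is $\eta=10$.

A dimension count suggests that much more could be cancelled. Odd games form a space of dimension $2^{d-1}$, while $\phi$ has rank $d$. Carefully designed coalitions do exploit this gap. They give exact Shapley values of games of order four from $O(d^2)$ evaluations, although such games have $\Theta(d^3)$ odd coefficients (Zhou et al., 2025; Uribarri & Matakos, 2026).

### 1.2 Our Work

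We show that independently sampled pairs allow no robust saving of this kind. An estimator that is accurate near a game can be made to predict that game's odd component, whether or not it fits a model internally.

We make three contributions.

1. **A Converse for Paired Sampling.** On every bounded game, the local risk of any estimator bounds the error with which the odd component can be learned, up to a factor $1+\varepsilon$ and an additive term (Theorem 3.1). The learner is given the even component and a logarithmically larger budget. Without pairing, the same holds for learning the whole game.
2. **The OddLearn Reduction.** The learner uses the estimator as a black box and calls it polynomially often. Both statistical and computational lower bounds therefore pass from learning to Shapley estimation.
3. **Limits of Interaction Screening.** For uniform-size sampling and $d\ll m\le2^{d/2}$, we bound the necessary budget by metric entropy (Theorem 5.1). No constant ratio $\eta$ can guarantee the accuracy of the best $m/\eta$ odd interactions (Corollary 5.2). Under the noisy parity assumption, even one interaction cannot be robustly exploited in polynomial time at budgets $d^2,d^3,\dots$ (Theorem 5.3).

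## 2 Prior Work on Regression Adjustment

We first fix notation. Let $\mathcal X$ contain the smaller member of each complementary pair other than $\{\emptyset,[d]\}$, with ties broken arbitrarily. For $|S|=\ell$, put

$$w_\ell=\frac1{\ell(d-\ell)\binom d\ell},\qquad a_S=2d\,w_\ell\Big(\mathbf 1_S-\frac\ell d\mathbf 1\Big).$$

Collecting the coefficient of each value of $f$ gives

$$\phi(f)=\frac{f([d])-f(\emptyset)}d\,\mathbf 1+\sum_{S\in\mathcal X}a_S\,f_{\rm odd}(S).\tag{1}$$

A *sample of independent pairs* is a random set $Q\subseteq\mathcal X$ that contains each $S$ independently with probability $q_S>0$. It has *budget* $m$ if $2\sum_Sq_S\le m$. The main example is *uniform-size sampling*, which follows the leverage scores of Musco & Witter (2025):

$$q_S=\min\Big\{1,\ \frac m{(d-1)\binom d{|S|}}\Big\}.$$

An *estimator* is any randomized map of $Q$, the values of $f$ on the sampled pairs, and the boundary values $f(\emptyset),f([d])$. Appendix B treats samples of fixed size.

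Let $\omega_S=q_S/(1-q_S)$, with $\omega_S=\infty$ if $q_S=1$. For odd $h$, define

$$\|h\|^2=\sum_{S\in\mathcal X}\frac{\|a_S\|_2^2}{\omega_S}\,h(S)^2 .$$

Under uniform-size sampling this is the usual Shapley regression loss, rescaled and with a finite population correction:

$$\|h\|^2=\frac{2d(d-1)}m\sum_{0<|S|<d}(1-q_S)\,w_{|S|}\,h(S)^2.\tag{2}$$

Adding the variances of independent terms gives the following classical fact.

**Lemma 2.1 (Regression Adjustment).** *Let $g$ be a fixed odd game with the boundary values of $f_{\rm odd}$. The estimator*

$$\phi(g)+\sum_{S\in Q}\frac{a_S}{q_S}\big(f_{\rm odd}(S)-g(S)\big)$$

*is unbiased and has MSE $\|f_{\rm odd}-g\|^2$.*

We call the case $g=0$ on $\mathcal X$ *plain Monte Carlo*. The lemma says that learning suffices for variance reduction, which is the principle behind RegressionMSR (Witter et al., 2025). Liu et al. (2026) describe several existing estimators, to first order, through such a surrogate.

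Earlier converses need more structure. Godambe & Joshi (1965) treat unbiased estimators under a prior with independent values, and Spiess (2025) relates unbiased estimators to out-of-sample prediction. Robins & Ritov (1997) give a worst-case result without smoothness, and Blanchet et al. (2023) treat Sobolev classes. Closest to our work, Mou et al. (2022) prove local minimax bounds for scalar functionals. They show that a weighted approximation error is unavoidable when the function class is rich relative to the sample size. For Shapley values, the lower bounds of Uribarri & Matakos (2026) allow arbitrary queries but concern exact computation.

Our converse needs no prior, no function class and no unbiasedness, and it preserves polynomial running time.

## 3 Our Odd Converse

Small error on one game proves nothing, because an estimator may have the answer built in. We therefore also look at nearby games.

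### 3.1 Local Risk

Call $f$ *bounded* if $|f_{\rm odd}|\le1$. A *neighbor* of $f$ is a bounded game with the same even component and boundary values. For $K\ge1$, the *local risk* of $A$ at a bounded game $f$ is

$$R_K(A,f)=\sup_{f'\text{ neighbor of }f}\Big\{\mathrm{MSE}_A(f')-K\|f'-f\|^2\Big\}.$$

Thus a perturbation may cost the estimator $K$ times what plain Monte Carlo would pay to estimate that perturbation. Local risk is defined for every estimator, and $R_K(A,f)\ge\mathrm{MSE}_A(f)$.

Standard guarantees bound the local risk. If $\mathrm{MSE}_A(f')\le K\|f'_{\rm odd}-h\|^2+\xi$ for all neighbors $f'$ of $f$, then

$$R_{2K}(A,f)\le 2K\|f_{\rm odd}-h\|^2+\xi.\tag{3}$$

In particular, every neighbor $\tilde f$ of $f$ satisfies

$$R_{2K}(A,\tilde f)\le R_K(A,f)+2K\|\tilde f-f\|^2.\tag{4}$$

### 3.2 From Estimation to Learning

A *window* is a set $W\subseteq\{S\in\mathcal X:q_S<1\}$, together with a number $B\ge 2\max_{S\in W}\|a_S\|_2/q_S$. We write $\|h\|_W$ for the norm summed over $W$ only.

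**Theorem 3.1 (Variance Reduction Implies Learning).** *Fix $K\ge1$ and $0<\varepsilon\le1$, and let $\gamma=\varepsilon^2/(10^4K)$. Let $A$ be any estimator using independent pairs with budget $m$, and let $(W,B)$ be any window. Algorithm 1 draws $J$ independent samples of budget $2m$, makes $\mathrm{poly}(m,J,1/B)$ calls to $A$ in expectation, and returns a predictor $g$. For every bounded game $f$ whose even component and boundary values are available to the algorithm,*

$$\mathbb E\|f_{\rm odd}-g\|_W^2\ \le\ (1+\varepsilon)\,R_K(A,f)+\frac{4dB^2}{\gamma^3}+e^{-\gamma J/2}\|f_{\rm odd}\|_W^2 .$$

All proofs appear in Appendix A. The even component is used only to complete the inputs to $A$. It is not needed if $f$ is odd or if $A$ reads only odd values.

To interpret the additive term, consider uniform-size sampling. If $|S|=\ell$ and $q_S<1$, then

$$\frac{4\|a_S\|_2^2}{q_S^2}=\frac{16\,d(d-1)^2}{m^2\,\ell(d-\ell)}.\tag{5}$$

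On the *middle window*, where $|S|\ge d/4$, we may take $B^2=86d/m^2$. For fixed $K$ and $\varepsilon$, the additive term is then $O(d^2/m^2)$, against a Monte Carlo rate of order $d/m$. On the *full window* of all pairs with $q_S<1$, we may take $B=4d/m$.

**Corollary 3.2 (Universality of Odd Surrogates).** *Let $A$ use uniform-size sampling with budget $m\ge2$, and let $K\ge1$. There is an unbiased estimator $A^*$ that fits an odd surrogate, applies Lemma 2.1, and makes $O(Km\log m)$ evaluations in expectation, such that every bounded $f$ satisfies*

$$\mathrm{MSE}_{A^*}(f)\le2R_K(A,f_{\rm odd})+O(K^3d^3/m^2).$$

The same argument identifies what pairing saves.

**Corollary 3.3 (Unpaired Sampling).** *Suppose single coalitions are sampled independently. Replace $\mathcal X$ by all coalitions other than $\emptyset$ and $[d]$, and replace $a_S$ by $a_S/2$. Call $f$ bounded if $|f|\le1$, and let neighbors share only their boundary values. Then Theorem 3.1 holds with $f$ in place of $f_{\rm odd}$, without access to the even component.*

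Pairing thus changes the object that must be learned from $f$ to $f_{\rm odd}$.

### 3.3 Sharpness

**Observation 3.4 (Limits of the Converse).** *For $K>1$, the factor $1+\varepsilon$ in Theorem 3.1 cannot be replaced by a constant below $1-1/K$. The theorem also fails, for every learner, after any one of these changes:*

1. *The additive term is dropped.*
2. *The even component is withheld from the learner.*
3. *The pairs may be dependent.*

## 4 OddLearn

Write $y_S=f_{\rm odd}(S)$ and call it the *label* of $S$. We clip every output coordinate of $A$ to $[-2,2]$. This cannot increase its error on a bounded game, whose Shapley values lie in that interval.

Given a labeled sample $Q$ and a random seed for $A$, define

$$D_S(z)=A\big(Q\cup\{S\},\text{ with label }z\text{ on }S\big)-A\big(Q\setminus\{S\}\big).$$

This vector measures how the estimator reacts when told that $S$ has label $z$.

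> **Algorithm 1: OddLearn**
>
> **Require:** estimator $A$, window $(W,B)$, parameters $K,\varepsilon,J$.
>
> Set $\kappa=\varepsilon/100$, $\alpha=\kappa/K$, $\gamma=\kappa\alpha$, $\tau=\kappa\sqrt\alpha/B$, $N=\lceil16m/B^2\rceil$ and $g=0$.
>
> **Repeat $J$ times:**
>
> 1. Draw independent pairs $Q^+$ with probabilities $q_S^+=2q_S/(1+q_S)$, and read their labels.
> 2. Draw $t\sim\mathcal N(0,\tau^2I_d)$. For $S\in Q^+\cap W$, let $b_S=a_S(y_S-g(S))/\omega_S$. Independently replace each such label by $g(S)$ with probability $\alpha_S=\alpha\big(1+\frac12\sin\langle t,b_S\rangle\big)$.
> 3. Draw $N$ independent subsamples of $Q^+$, keeping each $S$ independently with probability $(1+q_S)/2$. Draw one seed for each subsample.
> 4. For $S\in W$, let $\hat u_S$ be $1-q_S$ times the average of $D_S(g(S))$ over the subsamples. Update
> $$g(S)\leftarrow\operatorname{clip}_{[-1,1]}\Big(g(S)-\gamma\,\omega_S\frac{\langle a_S,\hat u_S\rangle}{\|a_S\|_2^2}\Big).$$
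>
> **Return** $g$.

The algorithm combines three ideas.

1. **Planting a Guess.** An estimator with small variance reacts little to a correctly labeled pair. If it also has small bias, its reaction must change with the label. Its reaction to the guess $g(S)$ therefore points toward the true label.
2. **Random Replacement.** Replacing a few labels by guesses makes planted guesses a normal part of the input. The random tilt $t$ converts a bound on the bias into a bound on its divergence.
3. **Subsampling.** Averaging over subsamples damps the joint effects of several sampled pairs. The total squared reaction is then at most the variance.

Measuring the effect of one observation comes from the jackknife (see Efron & Stein, 1981). The tilt adapts the proof of the van Trees inequality (see Gill & Levit, 1995), and the outer loop is gradient boosting (Friedman, 2001). In spirit, the reduction resembles those from refutation to learning (Vadhan, 2017; Kothari & Livni, 2018).

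**Computational Complexity.** Step 4 is performed on demand. We store the subsamples and seeds, and evaluate $g(S)$ by replaying its updates, which takes at most $2JN$ calls to $A$. Training evaluates $g$ only on sampled pairs, so it takes $O(mJ^2N)$ calls in expectation. Under uniform-size sampling, $N=O(m^3)$.

## 5 Lower Bounds

This section uses uniform-size sampling, with $d$ sufficiently large and $m\le2^{d/2}$. Define the budget-free norm

$$\|h\|_{\rm mid}^2=\frac1d\sum_{d/4\le\ell\le3d/4}\ \mathbb E_{|S|=\ell}\,h(S)^2 .$$

On the middle window $W$ we have $q_S=o(1)$, so (2) gives

$$\frac{7d}m\|h\|_{\rm mid}^2\le\|h\|_W^2\le\frac{11d}m\|h\|_{\rm mid}^2.\tag{6}$$

### 5.1 Metric Entropy

Metric entropy governs learning under a fixed distribution (Benedek & Itai, 1991). Through Theorem 3.1, it also governs variance reduction.

**Theorem 5.1 (Entropy Threshold).** *For $K\ge1$ and $0<\delta\le1$ there are $c,C>0$ with the following properties. Let $\mathcal H$ be a finite set of bounded odd games with boundary values zero.*

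*(a) Suppose the games in $\mathcal H$ are pairwise at least $\delta$ apart in $\|\cdot\|_{\rm mid}$, and $Cd\le m\le c\ln|\mathcal H|$. Then every estimator has $R_K(A,f)\ge\delta^2d/(40m)$ for some $f\in\mathcal H$.*

*(b) Suppose the games in $\mathcal H$ vanish outside the middle sizes, and $m\ge C\ln|\mathcal H|$. Then one estimator has $R_8(A,f)\le89\delta^2d/m$ for every bounded odd $f$ that vanishes outside the middle sizes and is within $\delta$ of $\mathcal H$ in $\|\cdot\|_{\rm mid}$.*

### 5.2 The Sample-to-Variable Ratio

Ideally, interaction screening would perform about as well as regression adjustment with the best $s$ interactions. The next result bounds the budget that any such guarantee requires.

**Corollary 5.2 (Cost of Interaction Screening).** *Fix $K\ge1$ and an odd $k\ge3$. There are $c,C>0$ with the following property. Suppose $m\ge Cd$ and an estimator satisfies*

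$$\mathrm{MSE}_A(f)\le K\inf_{h\in\mathcal F}\|f-h\|^2+c\,\frac dm\qquad\text{for all bounded odd }f.$$

*(a) If $\mathcal F$ consists of all linear combinations of at most $s$ Fourier functions of order $k$, where $2\le s\le d^k$, then $m\ge c\,s\ln(ed^k/s)$.*

*(b) If $\mathcal F$ consists of all linear combinations of at most $s$ Fourier functions of any odd orders, where $2\le s\le2^{cd}$, then $m\ge c\,sd$.*

With unrestricted orders, such a guarantee needs a sample-to-variable ratio of $\Omega(d)$. Taking $k=3$ and $s=d^3$ shows that competing with all third-order interactions needs $\Omega(d^3)$ evaluations. This is the order of the number of variables in third-order PolySHAP (Fumagalli et al., 2026b).

### 5.3 A Computational Barrier

A noisy parity example is a pair $(x,(-1)^{\langle x,z\rangle}e)$. Here $z\in\{0,1\}^n$ is a fixed random secret, $x\in\{0,1\}^n$ is uniform, and the independent sign $e$ is $-1$ with probability $\nu$. The *noisy parity assumption* (Blum et al., 1993) concerns every constant $\nu\in(0,\frac12)$. It says that no polynomial-time algorithm distinguishes such examples from randomly labeled ones with constant advantage for all large $n$.

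For odd $|T|$, let $V=\|\chi_T\|^2$. This is the error of plain Monte Carlo on $\chi_T$, and it does not depend on $T$. For polynomial budgets, (2) gives $V=(4+o(1))\,d\ln d/m$.

**Theorem 5.3 (Hardness of One Interaction).** *Let $m=d^r$ for a fixed integer $r\ge2$.*

*(a) Some estimator has $R_4(A,\chi_T)=o(V)$ uniformly over all $T$ of odd size.*

*(b) Under the noisy parity assumption, for any fixed $K\ge1$ and $\zeta\in(0,1)$, no polynomial-time estimator has $R_K(A,\chi_T)\le(1-\zeta)V$ for all large $d$ and all $T$ of odd size.*

Replacing the tree model in OddSHAP by another efficient screening rule cannot avoid this barrier.

## 6 Discussion

Fumagalli et al. (2026a) showed that it suffices to fit the odd component. Theorem 3.1 shows that, with independent pairs, a robust gain is possible only to the extent that this component can be learned. Up to the stated losses, further progress must come from better learners, from information in the even component, or from a different way of choosing coalitions. Designed queries (Uribarri & Matakos, 2026) and adaptive queries (Rundel et al., 2026) take the last route, and our bounds do not apply to them.

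**Limitations and Future Directions.** Our constants are large, so the results describe scaling and do not predict errors at benchmark sizes. They concern local risk, and an estimator may do better on a particular game than on its neighbors. The hard games in Corollary 5.2(b) and Theorem 5.3 have interactions of order proportional to $d$. For $m\ll d^2$, the additive term prevents a useful conclusion about the smallest and largest coalitions. We do not know whether the logarithm in Corollary 3.2 is necessary.

## A Delayed Proofs

### A.1 Proof of Theorem 3.1

Let $Q$ be one subsample of $Q^+$ from Step 3. It contains each $S$ independently with probability $q_S$.

**Lemma A.1 (Subsampling).** *For every vector-valued function $F$ of $Q$,*

$$\sum_Sq_S(1-q_S)\,\mathbb E\Big\|\mathbb E\big[F(Q\cup\{S\})-F(Q\setminus\{S\})\mid Q^+\big]\Big\|_2^2\le\mathbb E\|F-\mathbb EF\|_2^2 .$$

*Proof.* Pairs with $q_S=1$ are always present and can be ignored. Let $z_S$ and $z_S^+$ be the indicators of $S\in Q$ and $S\in Q^+$, standardized to mean zero and variance one. Since $q_S^+/(1-q_S^+)=2\omega_S$, we have $\mathbb E[z_S\mid Q^+]=z_S^+/\sqrt2$.

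Expand $F=\sum_U\hat F(U)z_U$ in the orthonormal basis $z_U=\prod_{S\in U}z_S$. Then

$$\sqrt{q_S(1-q_S)}\,\big(F(Q\cup\{S\})-F(Q\setminus\{S\})\big)=\sum_{U\ni S}\hat F(U)\,z_{U\setminus\{S\}}.$$

Conditioning on $Q^+$ replaces $z_{U\setminus\{S\}}$ by $2^{-(|U|-1)/2}z^+_{U\setminus\{S\}}$. The left side of the lemma therefore equals $\sum_{U\ne\emptyset}|U|\,2^{1-|U|}\|\hat F(U)\|_2^2$. Each factor $|U|\,2^{1-|U|}$ is at most one. ∎

We now analyze one round, conditionally on the current predictor $g$. Write

$$L=\|y-g\|_W^2,\qquad R=R_K(A,f),\qquad\Phi=dB^2/\gamma^3.$$

For random families of vectors indexed by $W$, define $\langle u,v\rangle_\omega=\sum_{S\in W}\omega_S\,\mathbb E\langle u_S,v_S\rangle$, with norm $\|\cdot\|_\omega$. Define $b_S$ and $\alpha_S$ as in Step 2 for every $S\in W$. Then $\|b_S\|_2\le B$ and $\|b\|_\omega^2=L$.

**The Perturbed Game.** For the analysis, toss the replacement coin at every $S\in W$, whether or not it is sampled. Let $I$ be the set of replaced pairs and $\tilde f$ the resulting game. It is a neighbor of $f$, and $(t,I)$ is independent of $(Q^+,Q)$.

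By the symmetry of $t$, we have $\mathbb E\alpha_S=\alpha$, so $\mathbb E\|\tilde f-f\|^2=\alpha L$. The definition of local risk gives

$$M:=\mathbb E\,\mathrm{MSE}_A(\tilde f)\le R+\kappa L.\tag{7}$$

**Using the Variance.** With the other sampled pairs labeled by $\tilde f$, set

$$u_S=(1-q_S)\,\mathbb E[D_S(g(S))\mid t,I,Q^+],\qquad v_S=(1-q_S)\,\mathbb E[D_S(y_S)\mid t,I,Q^+].$$

These are the reactions to the guess and to the true label. Neither depends on whether $S\in I$.

Fix $(t,I)$ and apply Lemma A.1 to the output of $A$ on $\tilde f$, averaged over the seed. Its variance is at most $\mathrm{MSE}_A(\tilde f)$. The conditional difference at $S$ is $u_S/(1-q_S)$ if $S\in I$, and $v_S/(1-q_S)$ otherwise. Averaging over $(t,I)$ gives

$$\sum_{S\in W}\omega_S\,\mathbb E\big[\alpha_S\|u_S\|_2^2+(1-\alpha_S)\|v_S\|_2^2\big]\le M.$$

Since $\alpha/2\le\alpha_S\le3\alpha/2$ and $\alpha\le\kappa\le1/100$,

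$$\|u\|_\omega^2\le2M/\alpha,\qquad\|v\|_\omega^2\le(1+2\kappa)M.\tag{8}$$

**Using the Bias.** Let $\beta(t)=\mathbb E[A-\phi(\tilde f)\mid t]$, where $A$ is run on $\tilde f$. Jensen's inequality gives $\mathbb E\|\beta(t)\|_2^2\le M$. The vector $\beta$ depends on $t$ only through the probabilities $\alpha_S$, and it is multilinear in them.

Replacing the label of $S$ changes $\phi$ by $-\omega_Sb_S$, by (1). It changes the output of $A$ only if $S\in Q$, and then by $D_S(g(S))-D_S(y_S)$. This difference is independent of the event $S\in Q$. Hence

$$\frac{\partial\beta}{\partial\alpha_S}=\omega_S\,\mathbb E[b_S+u_S-v_S\mid t].$$

Put $c_S=\cos\langle t,b_S\rangle$, so that $\nabla_t\alpha_S=\frac\alpha2c_Sb_S$. The chain rule and Gaussian integration by parts give

$$\frac\alpha2\langle cb,\,b+u-v\rangle_\omega=\mathbb E\operatorname{div}\beta(t)=\frac{\mathbb E\langle t,\beta(t)\rangle}{\tau^2}\le\frac{\sqrt{dM}}\tau .$$

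Substituting $\tau=\kappa\sqrt\alpha/B$ and applying the AM–GM inequality,

$$\langle cb,\,b+u-v\rangle_\omega\le\frac{2B\sqrt{dM}}{\kappa\alpha^{3/2}}\le\kappa M+\Phi.\tag{9}$$

We next remove the cosine. Since $|1-\cos z|\le|z|$, we have $\|(1-c)b\|_\omega^2\le\tau^2B^2L=\kappa^2\alpha L$. Cauchy–Schwarz, (8) and $\alpha\le1/100$ give

$$\langle(1-c)b,\,b+u-v\rangle_\omega\le\kappa\sqrt{\alpha L}\Big(\sqrt L+\sqrt{2M/\alpha}+\sqrt{2M}\Big)\le\kappa(L+M).\tag{10}$$

Add (9) and (10), and use $2\langle b,v\rangle_\omega\le L+(1+2\kappa)M$. This yields

$$2\langle b,u\rangle_\omega\le-(1-2\kappa)L+(1+6\kappa)M+2\Phi.\tag{11}$$

**The Update.** Given $(t,I,Q^+)$, the vector $\hat u_S$ is an average of $N$ independent vectors with mean $u_S$. Each has squared norm at most $16d(1-q_S)^2$. Therefore $\langle b,\hat u\rangle_\omega=\langle b,u\rangle_\omega$, and

$$\|\hat u\|_\omega^2\le\|u\|_\omega^2+\frac{16d}N\sum_Sq_S\le\frac{2M}\alpha+dB^2.$$

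Before clipping, Step 4 replaces $b_S$ by the orthogonal projection of $b_S+\gamma\hat u_S$ onto the line through $a_S$. Clipping cannot move $g(S)$ away from $y_S\in[-1,1]$. By (11), $\gamma=\kappa\alpha$ and (7), the new loss $L'$ satisfies

$$\begin{aligned}\mathbb EL'&\le L+2\gamma\langle b,u\rangle_\omega+\gamma^2\|\hat u\|_\omega^2\\&\le L-\gamma(1-2\kappa)L+\gamma(1+8\kappa)M+3\gamma\Phi\\&\le\big(1-\gamma(1-4\kappa)\big)L+\gamma\big((1+8\kappa)R+3\Phi\big).\end{aligned}$$

After $J$ rounds from $g=0$, the expected loss is at most

$$e^{-\gamma J/2}\|y\|_W^2+\frac{(1+8\kappa)R+3\Phi}{1-4\kappa}\le e^{-\gamma J/2}\|y\|_W^2+(1+\varepsilon)R+4\Phi .$$

The budget bound follows from $q_S^+\le2q_S$, and Section 4 counts the calls to $A$. ∎

### A.2 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, run Algorithm 1 on the odd game $f_{\rm odd}$. Use the full window, $B=4d/m$, $\varepsilon=1$ and $J=\lceil2\gamma^{-1}\ln m\rceil$. By (2), the last term in Theorem 3.1 is $O(d\ln d/m^2)$. Extend $g$ to an odd game with the correct boundary values, and apply Lemma 2.1 with a fresh sample. ∎

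For Corollary 3.3, observe that Section A.1 uses only a linear representation of the form (1), independent inclusion, $\sum_Sq_S\le m$, labels in $[-1,1]$, and Shapley values in $[-2,2]$. All of these hold after the stated replacements. ∎

### A.3 Proof of Observation 3.4

Use uniform-size sampling with a polynomial budget, and let $W$ be the middle window. Let cyclic shifts of the players act on coalitions. Assign independent random signs to the orbits with $d/4\le|S|<d/2$. Extend by oddness, set all other values to zero, and call the game $f$.

On each such orbit, the sum of the $a_S$ is shift-invariant and orthogonal to $\mathbf 1$, so it is zero. Thus $\phi(f)=0$. Polynomially many evaluations reveal the signs of only a vanishing fraction of the coalitions of each middle size. Every learner with such a budget therefore has expected loss at least $(1-o(1))\|f\|^2$, where $\|f\|^2=\Theta(d/m)$. It remains to exhibit estimators with small local risk.

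**The Leading Factor.** Plain Monte Carlo has $R_K\le\frac K{K-1}\|f\|^2$, because $\|f'\|^2\le\frac K{K-1}\|f\|^2+K\|f'-f\|^2$. With $m=d^2$ and $J$ a large multiple of $\ln d$, the other terms of the theorem are $o(d/m)$.

**The Additive Term.** Let $m\le Kd$, and omit the pairs in $W$ from plain Monte Carlo. The matrix $\sum_{S\in W}\omega_Sa_Sa_S^\top/\|a_S\|_2^2$ commutes with permutations, annihilates $\mathbf 1$, and has trace at most $m/2$ for large $d$. Its norm is therefore at most $m/(2(d-1))\le K$. On a neighbor $f'$, the squared bias is at most $K\|f'-f\|_W^2$, and the variance is $\|f'-f\|^2-\|f'-f\|_W^2$. Hence $R_K=0$.

**The Even Component.** Add to $f$ the even game that agrees with $f$ on $\mathcal X$ and has boundary values zero. Run plain Monte Carlo on the odd label minus the even label. Since $\phi(f)=0$, this is the estimator of Lemma 2.1 with surrogate $f$, so $R_1=0$. Evaluations of the new game reveal no more than evaluations of $f$. Take $m=d^2$.

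**Independence.** Sample whole orbits of pairs, keeping each inclusion probability $q_S$, and apply the plain Monte Carlo formula. The game $f$ contributes zero on every orbit. Orbits have at most $d$ elements, so Cauchy–Schwarz gives $\mathrm{MSE}(f')\le d\|f'-f\|^2$. Hence $R_d=0$. With $K=d$ and $m=d^5$, the additive term is $o(d/m)$, and polynomially many rounds make the last term negligible. ∎

### A.4 Proof of Theorem 5.1

**Part (a).** Suppose $R_K(A,f)<\delta^2d/(40m)$ for every $f\in\mathcal H$. Fix a small $\lambda\in(0,\delta/4)$. Round each label $f(S)$, $S\in\mathcal X$, toward zero to a multiple of $\lambda\sqrt{|S|/d}$, and call the resulting odd game $\tilde f$. By (2),

$$\|\tilde f-f\|^2\le\frac{2d^2}m\sum_{\ell=1}^{d-1}\frac{\lambda^2\min(\ell,d-\ell)}{d\,\ell(d-\ell)}\le\frac{4\lambda^2d}m .$$

Apply Theorem 3.1 to $\tilde f$ with parameter $2K$, $\varepsilon=1$ and the middle window. By (4) and (6),

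$$\mathbb E\|\tilde f-g\|_W^2\le\frac dm\Big(\frac{\delta^2}{20}+16K\lambda^2+\frac{344\,d}{\gamma^3m}+11e^{-\gamma J/2}\Big).$$

Choose $\lambda$, $C$ and $J$, depending only on $K$ and $\delta$, so that the bracket is at most $\delta^2/10$. By (6) and Markov's inequality, $\|\tilde f-g\|_{\rm mid}<\delta/4$ with probability above $1/2$. Also $\|\tilde f-f\|_{\rm mid}\le\lambda$. In that event, $f$ is the unique member of $\mathcal H$ closest to $g$.

Now draw $f$ uniformly from $\mathcal H$. The learner sees $f$ only through the rounded labels, and a label at size $\ell$ takes at most $3\sqrt{d/\ell}/\lambda$ values. Given the sampled pairs, the labels have entropy at most

$$J\cdot\frac{2m}{d-1}\sum_{\ell\le d/2}\ln\frac{3\sqrt{d/\ell}}\lambda=O_{K,\delta}(m),$$

where we used $\sum_{\ell\le d}\ln(d/\ell)\le d$. Fano's inequality gives $\frac12\ln|\mathcal H|-\ln2\le O_{K,\delta}(m)$. This contradicts $m\le c\ln|\mathcal H|$ for small $c$.

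**Part (b).** We use a standard argument for empirical risk minimization.

**Lemma A.2 (Selection).** *Let $\mathcal H$ be a finite set of bounded odd games that agree on all pairs with $q_S<1$ outside a window $(W,B)$. Some estimator satisfies, for all bounded $f$,*

$$\mathrm{MSE}_A(f)\le4\min_{h\in\mathcal H}\|f_{\rm odd}-h\|^2+8B^2\ln|\mathcal H|.$$

*Proof.* The union of two independent samples $Q_1,Q_2$ with probabilities $q_S/2$ and $q_S/(2-q_S)$ has the law of $Q$. We can therefore generate both from $Q$.

Let $L(h)=\|f_{\rm odd}-h\|_W^2$. Estimate it by $\hat L(h)$, the sum of its terms over $Q_1\cap W$, each multiplied by $2/q_S$. This estimate is unbiased, and its summands lie in $[0,2B^2]$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac{L(h)/2-\hat L(h)}{2B^2}\Big)\le1.$$

Jensen's inequality gives $\mathbb E\max_h(L(h)/2-\hat L(h))\le2B^2\ln|\mathcal H|$. A minimizer $\hat h$ of $\hat L$ thus has $\mathbb EL(\hat h)\le2\min_hL(h)+4B^2\ln|\mathcal H|$.

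Give $\hat h$ the correct boundary values and apply Lemma 2.1 on $Q_2$. The inclusion odds of $Q_2$ are $\omega_S/2$, so the MSE is $2\,\mathbb E\|f_{\rm odd}-\hat h\|^2$. The loss outside $W$ is the same for all $h$, and the claim follows. ∎

On the middle window, Lemma A.2, (3) and (6) give

$$R_8(A,f)\le\frac{88\delta^2d}m+\frac{688\,d\ln|\mathcal H|}{m^2}.$$

Take $C\ge688/\delta^2$. ∎

### A.5 Proof of Corollary 5.2

**A Pool of Interactions.** Reserve the couples $\{2i-1,2i\}$ for $i\le d/4$, and let $D$ be the set of remaining players. Let $\mathcal U$ be a family of subsets of $D$ with a common even size $k'$ and pairwise intersections of size at most $j<k'$. The pool consists of the functions

$$\psi_{i,U}=\tfrac12\big(\chi_{\{2i-1\}}-\chi_{\{2i\}}\big)\chi_U,\qquad i\le d/4,\quad U\in\mathcal U .$$

Each is a combination of two odd Fourier functions and has boundary values zero. It equals $\pm1$ if $S$ separates couple $i$, and zero otherwise. Let $P$ be the size of the pool.

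- For part (a), take all subsets of size $k'=k-1$, with $j=k'-1$. Then $P=\Theta(d^k)$.
- For part (b), take an even $k'$ nearest to $|D|/4$, with $j=k'/2$. Two random sets of this size share more than $j$ players with probability $e^{-\Omega(d)}$. A union bound gives a family with $2^{\Omega(d)}\le P\le e^{d/100}$.

We claim that some constant $\rho>0$ satisfies

$$\Big\|\sum\beta_{i,U}\psi_{i,U}\Big\|_{\rm mid}^2\ge\rho\sum\beta_{i,U}^2\qquad\text{for all coefficients }\beta.\tag{12}$$

Include each player independently with probability $p\in[\frac13,\frac23]$. Write $\chi_{\{a\}}=\mu+\sigma z_a$ with $z_a$ standardized, so that $\sigma^2=1-\mu^2\ge8/9$. Then

$$\psi_{i,U}=\frac\sigma2(z_{2i-1}-z_{2i})\sum_{U'\subseteq U}\mu^{k'-|U'|}\sigma^{|U'|}z_{U'} .$$

A monomial with $|U'|>j$ occurs in only one member of the pool. By Parseval's identity, $h=\sum\beta_{i,U}\psi_{i,U}$ satisfies

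$$\mathbb E_ph^2\ge\frac{\sigma^2}2\Pr\big[\mathrm{Bin}(k',\sigma^2)>j\big]\sum\beta_{i,U}^2 .$$

In both cases the factor before the sum is bounded below by a positive constant. By Hoeffding's inequality, coalitions outside the middle sizes contribute at most $2e^{-d/72}P\sum\beta_{i,U}^2$, which is negligible. Finally, integrate over $p\in[\frac13,\frac23]$ and use $\int_0^1\binom d\ell p^\ell(1-p)^{d-\ell}\,dp=1/(d+1)$. This proves (12).

**Bounded Games.** Let $n=\min\{\lfloor s/2\rfloor,P\}$, and form $n$ disjoint groups of $G=\lfloor P/n\rfloor$ pool members. Choose one member and one sign from each group uniformly at random. Let $h$ be their signed sum divided by $\sqrt n$. For a large constant $\Lambda$, put $f_h=\operatorname{clip}_{[-1,1]}(h/\Lambda)$. Note that $h/\Lambda\in\mathcal F$.

Given the chosen members, $h(S)$ is a sum with independent signs and variance $v(S)\le1$. Hence

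$$\mathbb E\big(f_h(S)-h(S)/\Lambda\big)^2\le\mathbb E\,h(S)^4/\Lambda^4\le3v(S)/\Lambda^4.$$

The mean of $v$ over coalitions of size $\ell$ is $2\ell(d-\ell)/(d(d-1))$. By (2) and Markov's inequality, at least half of all choices satisfy

$$\|f_h-h/\Lambda\|^2\le\frac{24\,d}{\Lambda^4m}.\tag{13}$$

For these choices, (6) gives $\|f_h-h/\Lambda\|_{\rm mid}\le2/\Lambda^2$.

**A Packing.** View a choice as a word of length $n$ over $2G$ letters. By the Chernoff bound, a Hamming ball of radius $n/4$ contains at most a fraction $(2G)^{-n/6}$ of all words. Greedy selection gives at least $\frac12(2G)^{n/6}$ words that satisfy (13) and differ pairwise in at least $n/4$ places.

Their coefficient vectors have squared distance at least $1/2$. By (12), for large $\Lambda$ the games $f_h$ are pairwise separated by at least

$$\frac{\sqrt{\rho/2}}\Lambda-\frac4{\Lambda^2}\ge\delta:=\frac{\sqrt\rho}{2\Lambda}.$$

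The assumed guarantee, (3) and (13) give $R_{2K}(A,f_h)\le(48K/\Lambda^4+c)\,d/m$. This is below $\delta^2d/(40m)$ if $\Lambda$ is large and $c$ is small. Theorem 5.1(a) now forces

$$m=\Omega(n\ln(2G))=\Omega(n\ln(eP/n)).$$

Substituting the two pool sizes, and decreasing $c$ if needed, proves both parts. ∎

### A.6 Proof of Theorem 5.3

**Part (a).** Apply Lemma A.2 to the $2^{d-1}$ odd Fourier functions, with the full window. It gives $R_4(A,\chi_T)=O(d^3/m^2)$, which is $o(V)$ for $m\ge d^2$.

**Part (b).** Suppose such an estimator $A$ exists. We first obtain a predictor and then use it to distinguish noisy parities from random labels.

**A Predictor.** Fix small constants $\nu,\varepsilon>0$, and let $W=\{S\in\mathcal X:|S|\ge d^\nu\}$. By (2), the pairs outside $W$ account for at most $(\nu+o(1))V$ of $\|\chi_T\|^2$. By (5), we may choose $B$ with $dB^2=O(d^{3-\nu}/m^2)=o(V)$.

Define a random neighbor $f$ of $\chi_T$. On $W$, flip each label independently with probability $\nu$. On the rest of $\mathcal X$, set the label to zero. Then $\mathbb E\|f-\chi_T\|^2\le(5\nu+o(1))V$.

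By (4) and Theorem 3.1 with $J=\lceil\ln d\rceil$, Algorithm 1 returns in expected polynomial time a predictor with

$$\mathbb E\|f-g\|_W^2\le(1+\varepsilon)(1-\zeta+10K\nu)V+o(V).$$

Also $\|f\|_W^2\ge(1-\nu-o(1))V$. For small $\nu$ and $\varepsilon$, it follows that $\mathbb E\langle f,g\rangle_W\ge\zeta V/4$. A fresh pair $S\in W$, drawn with probability proportional to $\|a_S\|_2^2/\omega_S$, therefore satisfies

$$\mathbb E[f(S)g(S)]\ge\zeta/4.\tag{14}$$

**Simulating the Labels.** The learner's samples can be generated by first drawing the number of pairs of each size. Every size in $W$ has superpolynomially many pairs. Up to negligible total variation distance, all sampled pairs in $W$, including the fresh one, are therefore distinct and independently uniform given their sizes. Their labels then carry independent noise. It suffices to simulate one such labeled pair from one noisy parity example.

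Let $n=\lfloor d^{\nu/2}\rfloor$. Every large $n$ arises in this way from some $d=\mathrm{poly}(n)$. Choose disjoint blocks $T_1,\dots,T_n\subseteq[d-1]$ of a common even size between $d/(3n)$ and $(d-1)/(2n)$. Match each player in a block to a distinct partner in $[d-1]$ outside all blocks. For the secret $z$, let

$$T=\{d\}\cup\bigcup_{j:z_j=1}T_j ,$$

which has odd size.

Given a size $\ell\in[d^\nu,d/2]$, draw a uniform coalition $S$ of that size. Call $S$ good if it separates at least one matched couple in every block. If players are included independently with probability $\ell/d$, each couple is separated with probability at least $d^{\nu-1}$, and the size equals $\ell$ with probability at least $1/(d+1)$. Hence $S$ fails to be good with probability at most $n(d+1)e^{-d^{\nu/2}/3}$, which is negligible.

For good $S$, swapping the first separated couple of block $j$ is a size-preserving involution. It changes the parity of $|S\cap T_j|$ and does not affect the other blocks. Given an example $(x,\text{label})$, perform the swaps that make $|S\cap T_j|\equiv x_j\pmod2$ for every $j$. Since $x$ is uniform, the set of blocks that are swapped is independent of $S$. The resulting coalition $S'$ is again uniform among good coalitions of size $\ell$, and

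$$\chi_T(S')=\chi_{\{d\}}(S')\,(-1)^{\langle x,z\rangle}.$$

Multiplying the example's label by $\chi_{\{d\}}(S')$ gives the required label, without knowledge of $z$. The labels outside $W$ are zero, and the boundary values are $1$ and $-1$.

**The Distinguisher.** Run Algorithm 1 on the simulated samples. On a fresh simulated pair $S$ with label $y$, accept with probability $(1+y\,g(S))/2$. For random labels, the acceptance probability is $1/2+o(1)$. For noisy parity labels, (14) makes it at least $1/2+\zeta/8-o(1)$.

Stopping after a sufficiently large polynomial time changes these probabilities by $o(1)$. So does computing the updates and sampling probabilities to polynomially many bits, since the one-round bound in Section A.1 holds for every bounded $g$. This contradicts the noisy parity assumption. ∎

## B Samples of Fixed Size

Implementations often draw $n$ pairs in sequence, choosing a uniform size and then a uniform coalition, and possibly discarding repeats. For $n$ polynomial in $d$, such an estimator can be run in our model with budget $m=6n$.

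Give each pair an independent Poisson clock whose rate is its probability of being drawn, and run the clocks until time $3n$. The pairs that ring form an independent sample whose inclusion probabilities are at most those of uniform-size sampling with budget $6n$. We can obtain this sample by thinning, and then draw the ring times conditionally on it. In time order, the rings have the law of the sequential draws.

For large $d$, at least $2n$ distinct pairs ring in expectation. By the Chernoff bound, the rings supply all the required draws except with probability $e^{-n/4}$. Returning zero in that event adds at most $4d\,e^{-n/4}$ to the MSE on every bounded game, and hence to the local risk.
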